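\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{nameddef}[1]{\par\medskip\noindent{\bf #1\ }}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
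\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\Rsrc}{R^{\text{src}}}

\title{The Information Cost of Efficient Transfer\\ from Auxiliary Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a learner holds $n$ source classifiers, and that a linear combination of $n^{\eps}$ of them reproduces the target labels exactly.
From $m$ examples, exhaustive search finds a predictor of $\scO(n^\eps\log n)$ bits with error $\scO(n^{\eps}\log n/m)$.
We prove that it is NP-hard, under randomized reductions, to find a predictor of $n^{1-\eps}$ bits, \emph{of any form}, with error below $0.49$.
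More generally, unless the polynomial hierarchy collapses, the output of every efficient learner with this accuracy has worst-case KL divergence at least $n^{1-\eps}$ from every prior.
The exponent is optimal, because $n$ bits suffice.
It follows that no description-length or fixed-prior PAC-Bayes bound can give the rate of exhaustive search to an efficient algorithm, and that efficient learners with pure differential privacy need $n^{1-\eps}$ examples.
The results apply at once to sparse linear regression, halfspaces and parities.
Our main tool turns a lower bound on sparsity into a lower bound on information, and loses only a constant factor.
\end{abstract}

\section{Introduction}

Predictors trained on earlier tasks can make up for a shortage of labeled data.
\citet{KO17} studied this effect for regularized Empirical Risk Minimization with a smooth loss.
Their bounds move from order $1/\sqrt m$ to order $1/m$ as the target risk $\Rsrc$ of a weighted combination of source hypotheses goes to zero.
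The weights are an input to that analysis.
The paper ends by asking how the useful sources can be found when the pool is very large and the training set is small.

Without a limit on computation the answer is Occam's razor.
A combination of $k$ out of $n$ sources takes about $k\log n$ bits to write down, so searching through all of them gives the rate $k\log n/m$.
The real question is whether an efficient algorithm can compress the pool in the same way.

It has long been known that finding a sparse linear combination is hard \citep{Nat95,AK98,FKT15}.
However, a learner has no obligation to return one.
It may feed all the sources to a small neural network, tie or quantize a dense set of weights, or draw a predictor from a posterior that stays close to its prior.
Each of these would generalize from few examples for the same reason that a sparse combination does.
Hardness of selection says nothing about any of them.
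In this work we rule out all of them together.

\textbf{Our contributions.}
We consider the most favorable case for transfer.
The sources are binary classifiers, there is no noise, and $n^\eps$ sources with polynomially bounded integer weights give $\Rsrc=0$.
We show that an efficient learner which does noticeably better than guessing must retain $n^{1-\eps}$ bits of information about the target task.
This holds for every representation of the predictor and every polynomial number of training examples.
An efficient learner that retains $n$ bits exists, so the bound is tight up to the factor $n^\eps$.

Two consequences are of separate interest.
First, $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone implies a gap of $n^\eps$ against $n^{1-\eps}$ between the statistical and the computational sample complexity of improper private learning.
Second, the length of the shortest program that fits a training set is NP-hard to approximate within $n^{1-\eps}$.
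The factor obtained for this problem by \citet{Hir22} is $n^{1/(\log\log n)^{\scO(1)}}$.

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:def} and~\ref{sec:problem} set up the problem.
The theorems are stated and discussed in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:conc} lists what remains open.

\section{Related Work}
\label{sec:related}

Transfer from source hypotheses has been analyzed through PAC-Bayes bounds \citep{LB07}, algorithmic stability \citep{KO13}, and Rademacher complexity \citep{KO17}.
A greedy rule for choosing the sources was proposed by \citet{KOC15}.
In statistics the same problem is called sparse aggregation, and its optimal rates are attained by estimators that range over all subsets \citep{RT11}.

Most computational lower bounds for it concern learners that return a sparse weight vector.
\citet{Nat95} proved NP-hardness of the exact problem.
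Building on \citet{ABSS97}, \citet{AK98} and \citet{FKT15} excluded an increase of the support by a factor $2^{\log^{1-\eps}n}$, assuming that NP has no quasi-polynomial algorithms.
\citet{ZWJ14} showed that efficient $k$-sparse estimators cannot attain the fast rate on every design.
For unrestricted predictors there is average-case evidence that about $k^2$ examples are needed \citep{KKMR24,BDT24}.

There has been much recent progress on sparse vectors in codes and subspaces.
\citet{BGLR25} proved constant-factor hardness for real subspaces.
The factor $n^{1-\eps}$ was reached by \citet{Song26} for the binary nearest codeword problem (see also \citealp{Gao26}), and by \citet{HS26} for minimum distance over every field.
One step of our proof is a gap with this same exponent.
We need it with integer solutions and in a form that tolerates small errors, so we prove it from scratch.

The work closest to ours is that of \citet{Hir22}, who proved the first NP-hardness result for learning by arbitrary programs of bounded size.
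His reduction splits the label into secret shares and encrypts each share with its own key, so that a short program cannot know enough keys.
We follow this plan, with a different encryption and a different analysis.
The two results are compared in Section~\ref{sec:compare}.

Some restriction on the learner appears necessary in results of this type.
\citet{ABX08} gave strong barriers to proving NP-hardness of fully unrestricted learning.
\citet{BKST25} obtained tradeoffs between time and samples from the exponential hardness of NP, for specially designed classes.
Finally, \citet{BBFST21} described tasks on which every accurate learner must memorize its data.
Their obstruction is statistical, while ours disappears when computation is free.

\section{Definitions}
\label{sec:def}

Bold letters denote vectors and matrices, and $\|\cdot\|_0$ counts nonzero entries.
Entropy $\Ent$, mutual information $\MI$ and divergence $\KL$ use natural logarithms.
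Total variation distance is written $\TV$.

The pool consists of $n$ binary source classifiers.
We identify an input with the vector $\bx\in\{0,1\}^n$ of their predictions.
A \emph{task} is a distribution $\sD$ on $\{0,1\}^n\times\{0,1\}$ under which the label $y$ is uniform.
A \emph{predictor} is any function $h:\{0,1\}^n\to[0,1]$, and its error is
\[
\err_\sD(h):=\E_{(\bx,y)\sim\sD}\,|h(\bx)-y|.
\]
Thus guessing has error $1/2$.

\begin{nameddef}{Efficient learner.}
A learner $\sA$ is a randomized algorithm that receives $m=m(n)$ i.i.d.\ examples and outputs a string.
A fixed evaluation algorithm interprets this string as a predictor.
The learner is efficient if both algorithms run in time polynomial in $n$.
We write $\sA(\sD)$ for the law of the output when the examples come from $\sD$.
\end{nameddef}

The string may encode a weight vector, a circuit, a neural network, or the training set itself.
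The following quantity measures its size without reference to the encoding.

\begin{nameddef}{Information cost.}
The information cost of $\sA$ on a family $\sT$ of tasks is
\[
\inf_{\Pi}\ \sup_{\sD\in\sT}\ \KL\big(\sA(\sD)\,\|\,\Pi\big),
\]
where $\Pi$ ranges over all distributions on strings. The prior $\Pi$ need not be computable.
\end{nameddef}

Let $\sD_F$ be a random member of $\sT$ and let $H\sim\sA(\sD_F)$.
For every $\Pi$ we have $\E\,\KL(\sA(\sD_F)\|\Pi)=\MI(F;H)+\KL(\mathrm{law}(H)\|\Pi)$.
Hence
\begin{equation}
\label{eq:cost}
\MI(F;H)\le\text{information cost of $\sA$ on $\sT$}.
\end{equation}

\begin{nameddef}{Private learner.}
A learner is $\alpha$-differentially private if replacing one training example changes the probability of each output by a factor of at most $e^\alpha$.
\end{nameddef}

\section{Transferring from a Large Pool of Hypotheses}
\label{sec:problem}

We study tasks for which a few sources are enough.

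\begin{nameddef}{Perfect combination.}
A task has a perfect $k$-combination if there is $\bbeta\in\Z^n$ with $\|\bbeta\|_0\le k$ and $\|\bbeta\|_\infty\le n^{15}$ such that $y=\langle\bbeta,\bx\rangle$ almost surely.
We denote the family of these tasks by $\sT_{n,k}$.
\end{nameddef}

For such a task $\Rsrc=0$ under the square loss.
The label is also a halfspace of $k$ sources and, after reducing modulo two, a parity of at most $k$ sources.
So a lower bound for $\sT_{n,k}$ applies to all three classes.
There are two obvious learners.

\begin{claim}
\label{cl:upper}
Let $\sD\in\sT_{n,k}$, $n\ge2$ and $\eta>0$.
Exhaustive search outputs $\scO(k\log n)$ bits and, with probability at least $1-e^{-\eta}$, has error at most $(18k\log n+\eta)/m$.
An efficient learner outputs $n$ bits and, with the same probability, has error at most $(n+\eta)/m$.
\end{claim}
\begin{proof}
The first learner tries all admissible $\bbeta$, of which there are at most $n^{18k}$, and returns one that fits the sample, with predictions clipped to $[0,1]$.
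The second finds a parity that fits the sample by Gaussian elimination.
A fixed predictor with error above $a$ fits the sample with probability at most $e^{-am}$.
A union bound gives both statements.
\end{proof}

Our choice of the absolute error is only a convenience, since progress in any bounded loss implies progress in it.

\begin{claim}
\label{cl:loss}
Let $\ell$ be a loss with values in $[0,1]$, and let $R_0=\inf_z\frac12(\ell(z,0)+\ell(z,1))$ be the risk of the best constant.
If $\E\,\ell(h(\bx),y)\le R_0-\gamma$, then $h'=\frac12(1+\ell(h,0)-\ell(h,1))$ has error at most $\frac12-\gamma$.
\end{claim}
\begin{proof}
For both labels, $|h'-y|=\frac12+\ell(h,y)-\frac12(\ell(h,0)+\ell(h,1))\le\frac12+\ell(h,y)-R_0$.
\end{proof}

\section{Main Results}
\label{sec:main}

Our first theorem builds a family of tasks from a Boolean formula.
If the formula is satisfiable, each task is solved by a few sources.
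If it is not, no predictor does well unless it carries a large amount of information about the task.
The predictor in the second case is subject to no computational limit.

\begin{theorem}
\label{thm:gap}
Fix $\eps\in(0,1/4)$.
There is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to an integer $n\ge|\varphi|$ and a circuit with the following properties.
For each bit string $f$ of a specified length, the circuit samples from a task $\sD_f$ with $n$ sources.
\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, then every $\sD_f$ has a perfect $n^\eps$-combination.
\item[(ii)] If $\varphi$ is unsatisfiable, $F$ is a uniformly random string, and $H$ is any discrete random predictor jointly distributed with $F$, then
\[
\E\,\err_{\sD_F}(H)\ \ge\ \frac12-\sqrt{\frac{\MI(F;H)+1}{n^{1-\eps}}}\,.
\]
\end{enumerate}
\end{theorem}

Next we state what this means for learning algorithms.

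\begin{theorem}
\label{thm:learner}
Fix $\eps\in(0,1/4)$.
Let $\sA$ be an efficient learner whose expected error is at most $\frac12-n^{-\eps}$ on every task in $\sT_{n,n^\eps}$, for all large $n$.
\begin{enumerate}
\item[(a)] If its information cost on the family of all tasks is at most $n^{1-4\eps}$ for all large $n$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(b)] If its information cost on $\sT_{n,n^\eps}$ is at most $n^{1-4\eps}$ for all large $n$, then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:three}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\eps\in(0,1)$.
No efficient learner can, for all large $n$, have expected error at most $0.49$ on every task in $\sT_{n,n^\eps}$ and also satisfy one of the following conditions.
\begin{enumerate}
\item[(a)] It outputs at most $n^{1-\eps}$ bits.
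\item[(b)] It is $1$-differentially private and uses at most $n^{1-\eps}$ examples.
\item[(c)] It outputs a predictor, of any size and form, that depends on at most $n^{1-\eps}$ sources.
\end{enumerate}
\end{corollary}

\subsection{Implications}

The statements below are understood under the complexity assumptions above.

\textbf{\emph{When a few sources are perfect.}}
For a \emph{given} combination, $\Rsrc=0$ is the case in which nothing is left to learn.
When the combination has to be found, the picture is reversed.
Among efficient learners, the second learner of Claim~\ref{cl:upper} has nearly the shortest possible output, although it makes no use of sparsity.
Accepting error $0.49$ does not help, and by Claim~\ref{cl:loss} neither does a change of loss.

\textbf{\emph{Fast rates.}}
Occam bounds \citep{BEHW87} have the complexity term (output length)$/m$.
PAC-Bayes bounds \citep{McA99} have the term $\KL(\Pi_S\|\Pi)/m$, where $\Pi_S$ is the posterior computed from the training set $S$.
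By convexity, $\E_S\,\KL(\Pi_S\|\Pi)\ge\KL(\sA(\sD)\|\Pi)$ for the learner that samples from $\Pi_S$.
So take any efficient and accurate learner, and any prior fixed before the target data are seen.
For infinitely many $n$ there is a task with a perfect $n^\eps$-combination on which the expected complexity term is at least $n^{1-\eps}/m$.
Exhaustive search has $\scO(n^\eps\log n/m)$ on the same task.

\textbf{\emph{When the target data are private.}}
Here the information bound becomes a bound on the number of examples.
Fix constant accuracy and privacy.
\citet{KLNRS11} showed that a finite class can be learned privately with a number of examples logarithmic in its size, which is $\scO(n^\eps\log n)$ for $\sT_{n,n^\eps}$.
They also gave an efficient private learner for parities with $\scO(n)$ examples.
Corollary~\ref{cor:three}(b) shows that the latter is nearly optimal among all efficient private learners, proper or not.

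\textbf{\emph{When the learner may memorize.}}
Our theorems do not bound the number of examples used by an unrestricted efficient learner.
A single example has $n$ bits, so a learner can pay the information cost and still use a small sample.
What they show is that any such learner must keep far more information than the target function contains.

\subsection{Comparison to Other Hardness Results}
\label{sec:compare}

The results of \citet{AK98}, \citet{FKT15} and \citet{ZWJ14} require a linear predictor with small support.
Already Corollary~\ref{cor:three}(c) removes linearity, and parts (a) and (b) allow the predictor to use every source.
The bounds of \citet{KKMR24} and \citet{BDT24} are incomparable with ours.
They place no limit on information, but they rest on average-case assumptions and give a quadratic gap.

\citet{Hir22} showed that it is NP-hard to tell whether a task is solved by a parity of description length $s$, or by no program of length $s\cdot n^{1/(\log\log n)^{\scO(1)}}$.
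His bound on the advantage of a short program is much smaller than ours.
In three other respects we go further.
The gap becomes $n^\eps$ against $n^{1-\eps}$; Theorem~\ref{thm:sample} in the Appendix states this for an explicit training set.
Program length is replaced by mutual information.
Finally, the target is linear over the reals, as regression requires.

The last point is what calls for a new analysis.
Shares over a finite field can be perfectly private.
Shares that add up to the label over the integers are only approximately private, and the small error cannot be summed over exponentially many sets of shares.
Lemma~\ref{lem:dual} avoids this sum.

\subsection{Selecting Source Hypotheses in Practice}

Our bounds hold in the worst case, and they indicate which extra assumptions can help.
One is a small norm.
If $\|\bbeta\|_1\le B$, greedy selection reaches square loss $\delta$ with $\scO(B^2/\delta)$ sources \citep{SSZ10}.
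Polynomially large weights are therefore necessary for our theorems.
They arise when the useful sources are dominated by variation that cancels in the combination.
Thus the promise that few sources are relevant has to be paired with a condition such as the norm constraint in \citet{KO17}.
Another way out is to choose the prior after looking at unlabeled target data.
The information is then still acquired, but it need not be paid for with labels.

\section{Technical Results and Proofs}
\label{sec:proofs}

The proof has two independent parts.
Theorem~\ref{thm:lift} takes a linear system with no sparse approximate solution and builds tasks that need much information.
Theorem~\ref{thm:system} produces such systems from unsatisfiable formulas.
The two are joined by the following notions.

A \emph{normed group} is a finite abelian group $G$ with a function $|\cdot|:G\to[0,\infty)$ that vanishes only at $0$ and satisfies $|{-a}|=|a|$ and $|a+b|\le|a|+|b|$.
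For a finite set $\Omega$ and $\mu\in G^\Omega$ we put $\|\mu\|=\sum_{x}|\mu(x)|$.

\begin{nameddef}{Solvable and sound systems.}
A \emph{system} with $d$ columns is a pair $\bA\in\{-1,0,1\}^{d'\times d}$, $\bu\in\{0,1\}^d$ with $d'\le d^2$.
It is \emph{$k$-solvable} if some $\bbeta\in\Z_{\ge0}^d$ with $\sum_i\beta_i\le k$ has $\bA\bbeta=\mathbf 0$ and $\bu\tp\bbeta=1$.
It is \emph{$K$-sound} if, for every normed group $G$,
\[
|\bu\tp\bc|\le d\,\|\bA\bc\|\qquad\text{for all }\bc\in G^d\text{ with }\|\bc\|_0\le K.
\]
\end{nameddef}

\subsection{From Sparsity to Information}

Fix a system with $d\ge100$ columns, and let $Q$ be the power of two in $[d^{10},2d^{10})$.
Draw independently and uniformly
\[
F\in\{0,\dots,Q-1\}^{[d]\times\{0,1\}},\qquad \bg\in\{0,\dots,Q-1\}^{d'},\qquad \bsigma\in\{0,1\}^d,\qquad y\in\{0,1\},
\]
and define the integer vector
\begin{equation}
\label{eq:v}
\bv=y\bu+\bA\tp\bg+\bw,\qquad\text{where } w_i=F_{i,\sigma_i}.
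\end{equation}
We think of $y\bu+\bA\tp\bg$ as $d$ shares of the label.
The task $F$ fixes two pads for each share, and each example uses one of them at random.
One pad would not do, because then the single number $\bbeta\tp\bw$ would reveal the label for any solution $\bbeta$, however dense.

\begin{theorem}
\label{thm:lift}
Let the system be $K$-sound, with $1\le K\le d$.
Let $H$ be a discrete random variable such that $(F,H)$ is independent of $(\bg,\bsigma,y)$.
Then every function $\hat y$ of $(H,\bsigma,\bv)$ with values in $[0,1]$ satisfies
\[
\E\,|\hat y-y|\ge\frac12-\frac72\sqrt{\frac{\MI(F;H)+1}{K}}\,.
\]
\end{theorem}

We need three lemmas.
The first says that most pads in use remain nearly uniform even when all the other pads in use are revealed.
Choosing one of two copies at random is reminiscent of the supersample of \citet{SZ20}.

Let $\pi$ be the conditional law of $\bw$ given $(H,\bsigma)$.
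Let $\pi_i$ be obtained from $\pi$ by replacing coordinate $i$ with an independent uniform element of $\{0,\dots,Q-1\}$.
Put $\delta_i(H,\bsigma)=\KL(\pi\|\pi_i)$.

\begin{lemma}
\label{lem:pads}
$\E\sum_{i=1}^d\delta_i(H,\bsigma)\le\MI(F;H)$.
\end{lemma}
\begin{proof}
Fix $\bsigma$, and let $\bsigma^i$ be $\bsigma$ with bit $i$ flipped. By definition,
\[
\E_H\,\delta_i(H,\bsigma^i)=\log Q-\Ent\big(F_{i,1-\sigma_i}\,\big|\,H,(F_{j,\sigma_j})_{j\ne i}\big).
\]
Apply the chain rule, revealing first the $d$ pads selected by $\bsigma$, and then drop part of the conditioning:
\[
\Ent(F\,|\,H)\le d\log Q+\sum_i\Ent\big(F_{i,1-\sigma_i}\,\big|\,H,(F_{j,\sigma_j})_{j\ne i}\big)
=2d\log Q-\sum_i\E_H\,\delta_i(H,\bsigma^i).
\]
Since $\Ent(F)=2d\log Q$, the last sum is at most $\MI(F;H)$.
Now average over $\bsigma$, noting that each $\bsigma^i$ is uniform.
\end{proof}

Let $P=d^{14}$.
All entries of $\bv$ have absolute value at most $d^{13}$, so nothing is lost by reading \eqref{eq:v} modulo $P$.
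In the rest of this subsection $G=\frac1P\Z/\Z$, normed by the distance to the nearest integer, and $e(\xi)=\exp(2\pi\sqrt{-1}\,\xi)$.
The unitary Fourier transform of $\psi:\Z_P^j\to\mathbb C$ is $\hat\psi(\bc)=P^{-j/2}\sum_\bw\psi(\bw)e(\bc\tp\bw)$, for $\bc\in G^j$.
If $\psi$ is the square root of a probability law, then $|\hat\psi|^2$ is a probability law on $G^j$.
We call it the \emph{spectrum} of the original law.

\begin{lemma}
\label{lem:spectrum}
Let $\bc$ be drawn from the spectrum of the law $\psi^2$, and let $S_i$ be the shift by one in coordinate $i$.
For every integer $B\ge1$,
\[
\Prob(|c_i|\ge1/B)\le\max_{0\le b<B}\|\psi-S_i^b\psi\|_2^2.
\]
\end{lemma}
\begin{proof}
By Parseval's identity, $\|\psi-S_i^b\psi\|_2^2=\E|1-e(bc_i)|^2$.
For $\xi\neq0$ the geometric sum satisfies $|\sum_{b<B}e(b\xi)|\le1/(2|\xi|)$.
So the average of $|1-e(b\xi)|^2$ over $b<B$ is at least $2-1/(B|\xi|)$, which is at least $1$ when $|\xi|\ge1/B$.
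\end{proof}

The third lemma shows that the label is hidden whenever $\bu\tp\bc$ can be estimated from a noisy copy of $\bA\bc$.
Its proof is the easy direction of the theorem of \citet{Uhl76}.
Related uses of Fourier duality appear in the quantum reduction of \citet{Reg09} and in superposition attacks on secret sharing \citep{DFNS13}.

\begin{lemma}
\label{lem:dual}
Let $\bw\in\Z_P^d$ and $\bg\in\Z_P^{d'}$ be independent, and let $p_y$ be the law of $y\bu+\bA\tp\bg+\bw$.
Let $\bc$ and $\bzeta$ be drawn independently from the spectra of the laws of $\bw$ and $\bg$.
For every map $\phi:G^{d'}\to G$,
\[
\TV(p_0,p_1)^2\le\E\,\big|e(\phi(\bzeta-\bA\bc))-e(\bu\tp\bc)\big|^2.
\]
\end{lemma}
\begin{proof}
Let $\psi$ and $\chi$ be the square roots of the laws of $\bw$ and $\bg$, and set
\[
\Psi_y(\bv,\bg)=\psi(\bv-y\bu-\bA\tp\bg)\,\chi(\bg).
\]
Then $\sqrt{p_y(\bv)}=\|\Psi_y(\bv,\cdot)\|_2$.
This norm is unchanged by any unitary operator $U$ acting on the second argument.
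By the Cauchy--Schwarz and triangle inequalities,
\[
\TV(p_0,p_1)\le\|\sqrt{p_0}-\sqrt{p_1}\|_2\le\|U\Psi_0-\Psi_1\|_2.
\]
Substituting $\bv=\bw+y\bu+\bA\tp\bg$ in the Fourier transform gives
\[
\hat\Psi_y(\bc,\btheta)=e(y\,\bu\tp\bc)\,\hat\psi(\bc)\,\hat\chi(\btheta+\bA\bc).
\]
Take $U$ to be the operator that multiplies the Fourier coefficient at $\btheta$ by $e(\phi(\btheta))$.
Parseval's identity and the change of variable $\bzeta=\btheta+\bA\bc$ give the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Condition on $(H,\bsigma)$, and let $p_y,\bc,\bzeta$ be as in Lemma~\ref{lem:dual}, with $\bw\sim\pi$.
Put $B=d^6$ and call an element of $G$ \emph{large} if its norm is at least $1/B$.

We first show that $\bc$ has few large entries.
The squared Hellinger distance is at most the divergence, so $\|\sqrt\pi-\sqrt{\pi_i}\|_2^2\le\delta_i$.
Shifting a uniform interval gives $\|\sqrt{\pi_i}-S_i^b\sqrt{\pi_i}\|_2^2=2b/Q$.
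By the triangle inequality and Lemma~\ref{lem:spectrum},
\[
\Prob(c_i\text{ is large})\le6\delta_i+6B/Q,\qquad\Prob(\zeta_j\text{ is large})\le2B/Q.
\]
Call the outcome \emph{bad} if $\bc$ has more than $K/2$ large entries or $\bzeta$ has any.
Average over $(H,\bsigma)$.
By Markov's inequality and Lemma~\ref{lem:pads}, a bad outcome has probability at most
\[
\frac{12\,\MI(F;H)}K+\frac{12}{Kd^3}+\frac2{d^2}.
\]

Next we choose the estimator.
For $\btheta\in G^{d'}$, let $\bc^*$ minimize $\|\bA\bc^*+\btheta\|$ subject to $\|\bc^*\|_0\le K/2$, and put $\phi(\btheta)=\bu\tp\bc^*$.
Suppose the outcome is not bad and $\btheta=\bzeta-\bA\bc$.
Let $\bc'$ keep only the large entries of $\bc$, so that $\|\bc-\bc'\|\le d/B$.
Then
\[
\|\bA\bc^*+\btheta\|\le\|\bA\bc'+\btheta\|\le\|\bzeta\|+\|\bA(\bc-\bc')\|\le2d^3/B.
\]
The vector $\bc^*-\bc'$ has at most $K$ nonzero entries, so soundness gives $|\bu\tp(\bc^*-\bc')|\le4d^4/B$.
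Therefore $|\phi(\btheta)-\bu\tp\bc|\le5/d^2$, and the square in Lemma~\ref{lem:dual} is at most $1000/d^4$.
On a bad outcome it is at most $4$. Altogether,
\[
\E\,\TV(p_0,p_1)^2\le\frac{48\,\MI(F;H)}K+\frac{48}{Kd^3}+\frac8{d^2}+\frac{1000}{d^4}\le\frac{49(\MI(F;H)+1)}K.
\]
Given $(H,\bsigma)$, the error of $\hat y$ is at least $\frac12(1-\TV(p_0,p_1))$.
Jensen's inequality completes the proof.
\end{proof}

\subsection{Hashing Sparse Vectors}

For $\mu\in G^\Omega$ and a map $E$ on $\Omega$, the \emph{image} $E\mu$ has entries $(E\mu)(z)=\sum_{x:Ex=z}\mu(x)$.
Taking images is additive, does not increase $\|\cdot\|$ or $\|\cdot\|_0$, and preserves $\mass(\mu):=\sum_x\mu(x)$.
The \emph{weight} of $x$ is $|\mu(x)|$.
We write $\tau_i(\mu)$ for the norm of $\mu$ after its $i$ heaviest entries are deleted.

Consider maps $E_a$ on $\Omega$ indexed by $D$ \emph{keys} $a$.
We call them \emph{$(K,t)$-isolating} if every nonempty $W\subseteq\Omega$ with $|W|\le K$ has an element that collides with another element of $W$ for at most $t$ keys.

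For a prime $p$, view $x\in\F_p^M$ as a polynomial of degree less than $M$.
For $a\in\F_p$ define the linear map
\begin{equation}
\label{eq:hash}
E_ax=\big(x(a),x'(a),\dots,x^{(\lambda-1)}(a)\big)\in\F_p^\lambda.
\end{equation}
These maps, and the idea of the next proof, are due to \citet{KT22}, who built on \citet{GUV09}.

\begin{lemma}
\label{lem:isolate}
Let $M\le p$, $2\le\rho\le p$ and $\rho^{\lambda-1}>\lambda MK$, all integers.
Then the maps \eqref{eq:hash} are $(K,\lambda\rho M)$-isolating.
When applied with a common key to each member of a $j$-tuple of vectors, they are $(K,j\lambda\rho M)$-isolating.
\end{lemma}
\begin{proof}
Consider polynomials $\Phi\in\F_p[Y_0,\dots,Y_{\lambda-1}]$ of degree less than $\rho$ in each variable.
The univariate polynomial $\Phi[x]:=\Phi(x,x',\dots,x^{(\lambda-1)})$ has degree less than $\lambda\rho M$.
Requiring $\Phi[x]=0$ for all $x\in W$ imposes at most $K\lambda\rho M<\rho^\lambda$ linear conditions.
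So there is a nonzero solution, and we take one of least total degree.
It is not constant.
Let $Y_i$ be the last variable occurring in it.
Since $\rho\le p$, the derivative $\Phi_i=\partial\Phi/\partial Y_i$ is nonzero.
By minimality, $\Phi_i[x]\ne0$ for some $x\in W$.

Let $a$ be any key that is not a root of $\Phi_i[x]$, and suppose that $E_az=E_ax$ for some $z\in W\setminus\{x\}$.
Then $z-x$ vanishes at $a$ to an order $o$ with $\lambda\le o<p$.
For $l\le i$, its $l$-th derivative vanishes there to order exactly $o-l\ge1$.
Expand $\Phi[z]-\Phi[x]$ in these derivatives.
The term $\Phi_i[x]\,(z-x)^{(i)}$ vanishes at $a$ to order exactly $o-i$, and every other term vanishes to higher order.
This contradicts $\Phi[z]=\Phi[x]=0$, and proves the first statement.

For tuples, isolate a first member among those that occur in $W$.
Among the tuples with that first member, isolate a second member, and so on.
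The exceptional keys of the $j$ steps add up.
\end{proof}

Order the support of $\mu$ by decreasing weight, breaking ties in a fixed way.
Call $x$ \emph{covered at $a$} if an earlier element has the same image under $E_a$.
Let $\Gamma(x)$ be the set of the $D$ pairs $(a,E_ax)$, and let $\Gamma\mu$ be the vector with entries $(\Gamma\mu)(a,z)=(E_a\mu)(z)$.
Part (a) below is the usual $\ell_1$ property of expanders \citep{BGIKS08}.

\begin{lemma}
\label{lem:expand}
Let the maps be $(K,t)$-isolating, with integers $K,t\ge1$ and $D\ge16t$. Let $\|\mu\|_0\le K$.
\begin{enumerate}
\item[(a)] $\sum_a\sum_{x\text{ covered at }a}|\mu(x)|\le t\|\mu\|$, and hence $\|\Gamma\mu\|\ge(D-2t)\|\mu\|$.
\item[(b)] For every set $Z$ of at most $K$ pairs there is $\sL\subseteq\Omega$, with $|\sL|\le|Z|$, such that each $x\in\Omega\setminus\sL$ has fewer than $3D/4$ of its pairs in $Z\cup\Gamma(\sL)$.
\item[(c)] $\tau_i(\mu)\le\tau_i(\Gamma\mu)$ for every $i\ge0$.
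\end{enumerate}
\end{lemma}
\begin{proof}
Removing isolated elements one by one shows that
\begin{equation}
\label{eq:lossless}
|\Gamma(W)|\ge(D-t)|W|\qquad\text{whenever }|W|\le K.
\end{equation}

(a) By \eqref{eq:lossless}, the first $j$ elements of the support are covered at most $tj$ times in total, for every $j$.
Summation by parts gives the first bound.
The second follows from
\begin{equation}
\label{eq:fiber}
|(\Gamma\mu)(a,z)|\ge\sum_{x:E_ax=z}|\mu(x)|-2\sum_{x:E_ax=z,\ x\text{ covered at }a}|\mu(x)|.
\end{equation}

(b) Start from $\sL=\emptyset$ and add violating elements one at a time.
After $j\le K$ steps, \eqref{eq:lossless} gives $j(D-t)\le|Z\cup\Gamma(\sL)|\le|Z|+jD/4$.
Thus $j\le2|Z|/D<K$, and the process stops with $|\sL|\le|Z|$.

(c) We may assume $i<K$, as otherwise $\tau_i(\mu)=0$.
Apply (b) to the positions $Z$ of the $i$ heaviest entries of $\Gamma\mu$.
Let $\mu'$ be $\mu$ with the entries in $\sL$ set to zero.
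Outside $Z\cup\Gamma(\sL)$ the vectors $\Gamma\mu$ and $\Gamma\mu'$ agree.
Summing \eqref{eq:fiber} for $\mu'$ over those positions gives $\tau_i(\Gamma\mu)\ge(D/4-2t)\|\mu'\|\ge\tau_i(\mu)$.
\end{proof}

\subsection{A Stable Gap for Sparse Solutions}

\begin{theorem}
\label{thm:system}
Fix $\eps\in(0,1)$.
A 3-CNF formula $\varphi$ can be mapped in deterministic polynomial time to a system with $d\ge|\varphi|$ columns.
The system is $d^\eps$-solvable if $\varphi$ is satisfiable, and $d^{1-\eps}$-sound otherwise.
\end{theorem}

We start with one unknown for each satisfying assignment, and repeatedly replace long assignments by shorter hashes.
Signed combinations of local assignments, and a recursion of depth $\log\log|\varphi|$, go back to \citet{DKRS03}.
The comparison of rows with columns follows the bivariate tests of \citet{PS94} and \citet{BS08}.

Call a set of vectors or matrices over $\F_p$ \emph{local} if it is given by a list of conditions, each on one, two or three entries.
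Let $\Omega\subseteq\F_p^{3M\times M}$ be local.
For a set $T$ of at most three rows, let $\Omega_T$ be the set of values of these rows that satisfy all conditions confined to them.
In particular $\Omega_\emptyset$ is a single point.
There are at most $J:=27M^3$ such sets $T$, and $s\in\Omega$ if and only if $s_T\in\Omega_T$ for all of them.

Fix $D$ keys in $\F_p$ and $\lambda\le3M-3$.
For a matrix $s$, write $E_as$ for the result of hashing each column with key $a$, and $s^b$ for the result of hashing each row with key $b$.
These two operations commute.
We use the same notation for images of $G$-valued vectors.

\begin{nameddef}{The gadget of $\Omega$.}
Its unknowns are $G$-valued vectors $C_b$ indexed by $\F_p^{3M\times\lambda}$, and $V_{a,T}$ indexed by $\F_p^{\lambda\times M}\times\Omega_T$.
For all $a,b,T$ it has two equations.
\begin{enumerate}
\item[(E1)] The image of $V_{a,T}$ under $(r,\omega)\mapsto(r^b,\omega^b)$ equals the image of $C_b$ under $c\mapsto(E_ac,c_T)$.
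\item[(E2)] The image of $V_{a,T}$ under $(r,\omega)\mapsto r$ equals $V_{a,\emptyset}$.
\end{enumerate}
The \emph{defect} of an equation is the norm of the difference of its sides.
\end{nameddef}

Every $\nu\in G^\Omega$ gives an exact solution, its \emph{encoding}: take $C_b=\nu^b$, and let $V_{a,T}$ be the image of $\nu$ under $s\mapsto(E_as,s_T)$.
The next lemma is a converse for sparse approximate solutions.

\begin{lemma}
\label{lem:gadget}
Suppose that row hashing and column hashing are $(2K,t)$-isolating on matrices with at most $3M$ rows and columns, where $t\ge M$ and $D\ge2000Jt$.
Suppose the unknowns of the gadget have at most $K$ nonzero entries in total, and every defect is at most $\eta$.
Then there is $\nu\in G^\Omega$ with
\[
\|\nu\|_0\le\sum_b\|C_b\|_0\qquad\text{and}\qquad\sum_b\|C_b-\nu^b\|\le D^2\eta.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:expand}(b) to row hashing on $\Omega$ and $Z=\{(b,c):C_b(c)\ne0\}$.
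Among the $\nu$ supported on the resulting set $\sL$, choose one that minimizes $\Sigma:=\sum_b\|C_b-\nu^b\|$.
Subtract its encoding from the unknowns, keeping their names.
The defects do not change, each unknown has at most $2K$ nonzero entries, and $\Sigma=\sum_b\|C_b\|$.
Moreover, $C_b(c)\ne0$ implies $(b,c)\in Z\cup\Gamma(\sL)$.
We assume $\Sigma>D^2\eta$ and find a better $\nu$.

\emph{Step 1: norms.}
Let $\Sigma_T=\sum_a\|V_{a,T}\|$.
Summing (E1) over $a,b$ and using Lemma~\ref{lem:expand}(a) on either side gives
\[
(D-2t)\Sigma_T\le D\Sigma+D^2\eta,\qquad(D-2t)\Sigma\le D\Sigma_\emptyset+D^2\eta.
\]
Hence $\Sigma_T\le2\Sigma$ for all $T$, and $\Sigma_\emptyset\ge\Sigma/2$.

\emph{Step 2: an entry with little interference.}
Consider a pair $(a,r)$ with $w:=V_{a,\emptyset}(r)\ne0$, and a key $b$.
If $r$ is covered at $b$ in $V_{a,\emptyset}$, define the \emph{charge} of $(a,r,b)$ to be $|w|$.
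Otherwise define it as the sum of:
\begin{itemize}
\item the weights of the elements $c$ of $C_b$ with $E_ac=r^b$ that are covered at $a$;
\item for each $T$, the weights of the elements $(\tilde r,\omega)$ of $V_{a,T}$ with $\tilde r^b=r^b$ that are covered at $b$;
\item for each $T$, the part of the defect of (E1) at points with first component $r^b$, and the part of the defect of (E2) at $r$.
\end{itemize}
For fixed $a,b$, distinct uncovered $r$ have distinct hashes $r^b$.
So by Lemma~\ref{lem:expand}(a) and Step~1, all charges add up to at most
\[
2t\Sigma+t\Sigma+2Jt\Sigma+2JD^2\eta\le\frac{D\Sigma}{200}\le\frac{D\Sigma_\emptyset}{100}.
\]
We can therefore fix $(a,r)$ whose charges add up to at most $D|w|/100$.
Call $b$ \emph{good} if its charge is at most $|w|/10$.
At least $0.9D$ keys are good, and $r$ is uncovered at each of them.

\emph{Step 3: decoding.}
Let $b$ be good.
By (E1) with $T=\emptyset$, the vector $C_b$ has an uncovered element $c$ with $E_ac=r^b$, and
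\begin{equation}
\label{eq:close}
|C_b(c)-w|\le|w|/10.
\end{equation}
Fix $T$ and consider the elements $(\tilde r,\omega)$ of $V_{a,T}$ with $\tilde r^b=r^b$.
At most one of them is both uncovered and has $\omega^b=c_T$. Call it \emph{special}.

At a point $(r^b,z)$ with $z\ne c_T$, only covered elements of $C_b$ contribute to (E1).
So the weight of the uncovered element of $V_{a,T}$ over that point is at most the defect there plus the covered weights on both sides.
Summing over $z$ and adding the covered elements, we see that the non-special elements weigh at most twice the charge, hence at most $|w|/5$.

By (E2), the elements with first component $r$ weigh at least $0.9|w|$ in total.
So the special element exists, has the form $(r,\omega_T)$, and weighs at least $0.7|w|$.
It is then the unique heaviest element of $V_{a,T}$ with first component $r$.
Consequently $\omega_T$ is the same for all good $b$.

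Let $s$ be the matrix whose $i$-th row is $\omega_{\{i\}}$.
For every good $b$ we have $s^b=c$, and thus $(\omega_T)^b=(s_T)^b$ for all $T$.
Polynomials of degree less than $M$ that agree at $0.9D\ge M$ points are equal.
So $s_T=\omega_T\in\Omega_T$ for all $T$, which means $s\in\Omega$.

\emph{Step 4: improvement.}
By \eqref{eq:close}, $C_b(s^b)\ne0$ for at least $0.9D$ keys, so $s\in\sL$.
Add $w$ to $\nu(s)$.
By \eqref{eq:close} this lowers $\|C_b\|$ by at least $0.8|w|$ for good $b$, and it raises $\|C_b\|$ by at most $|w|$ for the others.
Thus $\Sigma$ decreases, a contradiction.
\end{proof}

\begin{nameddef}{Networks.}
A \emph{network} of width $N$ over $\F_p$ consists of nodes and links, and one node is the root.
Node $v$ carries a local set $\Omega_v$ of vectors of length at most $N$.
A link $(v,\bL,v',\bL')$ carries two matrices with the same number of rows, each with at most $N$ rows and $N$ nonzero entries.
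The \emph{size} is the number of nodes plus the number of links.
The network is \emph{satisfiable} if there are $x_v\in\Omega_v$ with $\bL x_v=\bL'x_{v'}$ on all links.
It is \emph{$(K,\Lambda)$-sound} if, for every normed group $G$ and all $\mu_v\in G^{\Omega_v}$ with $\sum_v\|\mu_v\|_0\le K$,
\[
|\mass(\mu_{\mathrm{root}})|\le\Lambda\max_{\text{links}}\|\bL\mu_v-\bL'\mu_{v'}\|,
\]
where an empty maximum is zero.
\end{nameddef}

\begin{lemma}
\label{lem:width}
Let $N\ge2^{80}$ and $K\ge1$ be integers, and suppose $\Delta:=N^3K^{2N^{-1/8}}\le p$.
A network of width $N$ and size $S$ can be transformed, in time polynomial in $S$ and $p$, into one of width $\lfloor N^{7/8}\rfloor$ and size at most $\Delta^3S$.
Satisfiability is preserved.
If the old network is $(K,\Lambda)$-sound with $\Lambda\ge1$, the new one is $(K,\Delta^3\Lambda)$-sound.
\end{lemma}
\begin{proof}
Take
\[
M=\lceil\sqrt N\rceil,\quad\lambda=\lfloor N^{1/8}\rfloor,\quad\rho=\lceil(7\lambda MK)^{1/(\lambda-1)}\rceil,\quad t=9\lambda\rho M^2,\quad D=2000Jt.
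\]
For $N\ge2^{80}$ we have $\rho\le4K^{2N^{-1/8}}$ and $D\le\Delta\le p$.
By Lemma~\ref{lem:isolate}, the hashing assumptions of Lemma~\ref{lem:gadget} hold.

Create a \emph{port} $(v,\bL)$ for each end of each link, and one more port $(v,\mathbf 0)$ for each node.
To a port we attach the set of $3M\times M$ matrices whose three square blocks contain, padded with zeros: a vector $x\in\Omega_v$; the vector $\bL x$; and the partial sums in the computation of $\bL x$, one for each nonzero entry of $\bL$.
This set is local.

The new network has a node for each unknown, and a link for each equation, of the gadget of each port.
For every key $b$ it has two further kinds of links.
One equates the images of the unknowns $C_b$ of $(v,\bL)$ and $(v,\mathbf 0)$ on their first block.
The other equates the images of the unknowns $C_b$ of the two ends of an old link on their second block.
The new root is one of the unknowns $C_b$ of the port $(\mathrm{root},\mathbf 0)$.

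All index sets of the new nodes are local.
The new width is at most $4\lambda^2M\le N^{7/8}$.
There are at most $2S$ ports, so the new size is at most $2S\cdot4D^2J+3DS\le D^3S$.
Hashing the matrices of an old solution gives a new solution.

For soundness, take vectors on the new nodes with at most $K$ nonzero entries in total and largest defect $\eta$.
Lemma~\ref{lem:gadget} gives a vector $\nu_{v,\bL}$ for each port.
Let $\mu_v$ be the image of $\nu_{v,\mathbf 0}$ on the first block.
Then $\sum_v\|\mu_v\|_0\le K$.
For two ports linked on a block, let $\xi$ be the difference of the images of their vectors $\nu$ on that block.
By Lemma~\ref{lem:expand}(a),
\[
(D-2t)\|\xi\|\le\sum_b\|\xi^b\|\le2D^2\eta+D\eta,
\]
so $\|\xi\|\le6D\eta$.
The second-block image of $\nu_{v,\bL}$ is $\bL$ applied to its first-block image.
Three such comparisons therefore give $\|\bL\mu_v-\bL'\mu_{v'}\|\le18D\eta$ on every old link.
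Finally, the mass at the new root differs from $\mass(\mu_{\mathrm{root}})$ by at most $D^2\eta$.
So its norm is at most $(18D\Lambda+D^2)\eta\le D^3\Lambda\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
By adding unused variables, assume that $\varphi$ has $N\ge|\varphi|$ variables, with $N$ larger than a constant depending on $\eps$.
Put $\kappa=\lceil147/\eps\rceil$, $K_0=N^\kappa$ and $k_0=N^{73}$.

\emph{A large gap with many columns.}
Take a prime $p\in[N^4,2N^4]$.
Start from the network with one node, whose local set consists of the satisfying assignments in $\{0,1\}^N\subseteq\F_p^N$.
It is satisfiable if $\varphi$ is.
Otherwise its set is empty, and it is $(K_0,1)$-sound.

Apply Lemma~\ref{lem:width} as long as the width exceeds the constant $N_*=\max\{2^{80},(12\kappa)^8\}$.
The widths $N_i$ to which it is applied satisfy $\prod_iN_i\le N^8$ and $\sum_iN_i^{-1/8}\le2N_*^{-1/8}$.
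Hence the corresponding parameters satisfy $\Delta_i\le N^4\le p$ and
\[
\prod_i\Delta_i^3\le N^{72}K_0^{12N_*^{-1/8}}\le k_0.
\]
The final network has constant width and size at most $k_0$.

Write its link equations as a matrix $\bA_0$ with entries in $\{-1,0,1\}$, with one column for each pair $(v,x)$, $x\in\Omega_v$.
Let $\bu_0$ indicate the columns of the root.
The number of rows and the number $d_0$ of columns are at most $N^c$, for an integer $c$ depending only on $\kappa$.
Each column has at most $2k_0$ nonzero entries.

If $\varphi$ is satisfiable, there is a $0/1$ vector $\bbeta_0$ with at most $k_0$ ones, $\bA_0\bbeta_0=\mathbf 0$ and $\bu_0\tp\bbeta_0=1$.
Otherwise the network is $(K_0,k_0)$-sound.
Applying this to the $K_0$ heaviest entries of an arbitrary $\bx\in G^{d_0}$ gives
\begin{equation}
\label{eq:base}
|\bu_0\tp\bx|\le k_0\|\bA_0\bx\|+3k_0^2\,\tau_{K_0}(\bx).
\end{equation}

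\emph{Making the gap nearly linear.}
We chain $L$ layers of copies of this system, and hash between layers so that their number of columns stays fixed.
Let $L=c+4$ and $\lambda=\kappa L$, and take a prime $q\in[N,2N]$.
Let $\sG=\F_q\times\F_q^\lambda$, and embed $\sG\times[d_0]$ in $\F_q^M$ with $M=\lambda+1+c$.
Use the maps \eqref{eq:hash} with all $q$ keys, so that $\Gamma$ sends vectors indexed by $\sG\times[d_0]$ to vectors indexed by $\sG$.
Put $K_1=q^{\lambda-2}$ and $\rho=\lfloor q/(16\lambda M)\rfloor$.
For large $N$, Lemma~\ref{lem:isolate} shows that the maps are $(K_1,t)$-isolating with $t\le q/16$.

The unknowns of the new system are blocks $\bx_{j,g}\in G^{d_0}$, for $0\le j<L$ and $g\in\sG$.
Let $\bx_j$ be the whole layer $j$, and let $\bz_j$ have entries $\bz_j(g)=\bu_0\tp\bx_{j,g}$.
The rows of $\bA$ express
\[
\bA_0\bx_{j,g}=\mathbf 0\quad\text{for all }j,g,\qquad\qquad\bz_{j+1}=\Gamma\bx_j\quad\text{for }j<L-1.
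\]
We define $\bu$ by $\bu\tp\bx=\bz_0(g_0)$ for one fixed $g_0$.
The number of columns is $d=Lq^{\lambda+1}d_0$, which lies between $q^{\lambda+1}$ and $q^{\lambda+2+c}$.
The number of rows is at most $d(N^c+1)\le d^2$.
Since $\eps\lambda\ge c+4$, we have $K_1\ge d^{1-\eps}$.

If $\varphi$ is satisfiable, let $\bz_0$ be the indicator of $g_0$, and set $\bx_{j,g}=\bz_j(g)\bbeta_0$ and $\bz_{j+1}=\Gamma\bx_j$ in turn.
This is a nonnegative integer solution.
Its entries add up to at most $\sum_{j<L}k_0(k_0q)^j\le q^{74L}\le d^\eps$.

Now let $\varphi$ be unsatisfiable, $\|\bx\|_0\le K_1$ and $\eta=\|\bA\bx\|$.
Define $i_0=0$ and $i_{j+1}=(i_j+1)K_0$.
When the $i_{j+1}$ heaviest entries of $\bx_j$ are deleted, at most $i_j$ blocks lose more than $K_0$ entries.
Summing \eqref{eq:base} over the other blocks gives
\[
\tau_{i_j}(\bz_j)\le k_0\eta+3k_0^2\,\tau_{i_{j+1}}(\bx_j).
\]
For $j<L-1$, Lemma~\ref{lem:expand}(c) gives $\tau_{i_{j+1}}(\bx_j)\le\tau_{i_{j+1}}(\bz_{j+1})+\eta$.
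For the last layer $\tau_{i_L}(\bx_{L-1})=0$, because $i_L\ge K_0^L=N^\lambda\ge K_1$.
Going back through the layers,
\[
|\bu\tp\bx|\le\tau_0(\bz_0)\le(8k_0^2)^L\eta\le q^{147L}\eta\le d\,\eta.\qedhere
\]
\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Theorem~\ref{thm:system} with $\eps/2$, padding $\varphi$ so that $d$ is large.
For a value $f$ of the pads, draw $(\bg,\bsigma,y)$ and form $\bv$ as in \eqref{eq:v}.
The input $\bx$ consists of a constant $1$, the bits $\bsigma$, and the $b=\lceil14\log_2d\rceil$ binary digits of each integer $v_i+d^{13}$.
This defines $\sD_f$, with $n=d(b+1)+1$.
Since $Q$ is a power of two, a circuit of polynomial size samples it exactly.

If $\varphi$ is satisfiable, let $\bbeta$ be a solution with $\sum_i\beta_i\le d^{\eps/2}$.
Multiplying \eqref{eq:v} by $\bbeta\tp$ gives
\[
y=\sum_i\beta_i\big(v_i-f_{i,0}-\sigma_i(f_{i,1}-f_{i,0})\big).
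\]
Expanding each $v_i$ in its digits turns this into a combination of at most $d^{\eps/2}(b+1)+1\le n^\eps$ sources.
Its weights are integers of absolute value at most $d^{15}$. This proves (i).

If $\varphi$ is unsatisfiable, apply Theorem~\ref{thm:lift} with $K=d^{1-\eps/2}$ and $\hat y=H(\bx)$.
For large $d$ we have $K\ge(7/2)^2n^{1-\eps}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learner}]
Given $\varphi$, build the tasks of Theorem~\ref{thm:gap}.
Draw $F$ uniformly and $H\sim\sA(\sD_F)$, and let $\gamma=\frac12-\E\,\err_{\sD_F}(H)$.
By repeating this experiment with a fresh test example, we can estimate $\gamma$ within $n^{-\eps}/5$ in polynomial time, with probability $0.99$.
If $\varphi$ is satisfiable, then $\gamma\ge n^{-\eps}$.
If it is not, then
\begin{equation}
\label{eq:either}
\gamma\le\tfrac12n^{-\eps}\qquad\text{or}\qquad\MI(F;H)\ge\tfrac14n^{1-3\eps}-1.
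\end{equation}

In case (a), inequality \eqref{eq:cost} excludes the second alternative for large $n$.
Comparing the estimate with $\frac34n^{-\eps}$ then decides satisfiability.

For (b) we use the following fact.
Given circuits that sample $X$ and $Y$, there is an Arthur--Merlin protocol that accepts when the entropy of $X$ exceeds that of $Y$ by at least one bit, and rejects when the reverse holds.
Indeed, this promise problem has statistical zero-knowledge proofs \citep{GV99}, and so lies in AM \citep{AH91}.
Let $j=\lceil2n^{1-4\eps}\rceil+1$.
Let $X=(F',H)$, where $F'$ is an independent copy of $F$, and let $Y$ be $(F,H)$ followed by $j$ fresh random bits.
In bits, the entropy of $X$ minus that of $Y$ is $\MI(F;H)/\log2-j$.

Arthur declares $\varphi$ unsatisfiable if his estimate of $\gamma$ is below $\frac34n^{-\eps}$, and otherwise he runs the protocol on $(X,Y)$.
If $\varphi$ is unsatisfiable, he accepts with high probability by \eqref{eq:either}.
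If $\varphi$ is satisfiable, all tasks $\sD_f$ lie in $\sT_{n,n^\eps}$, so $\MI(F;H)\le n^{1-4\eps}$ by \eqref{eq:cost}, and he rejects with high probability.
Thus $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy \citep{BHZ87}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Use the two theorems with $\eps/5$ in place of $\eps$, and put $s=n^{1-\eps}$.
In case (a), the uniform prior on strings of length at most $s$ shows that the information cost is at most $(s+1)\log2$.
In case (b), take as prior the output law on one fixed training set.
Changing all $m$ examples multiplies probabilities by at most $e^m$, so the cost is at most $m\le s$.
In both cases Theorem~\ref{thm:learner}(a) applies.

In case (c), let $H(f)$ be a predictor of least error under $\sD_f$ among those that depend on at most $s$ sources.
We may take it to be the Bayes rule for its set of sources, with ties broken in a fixed way.
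That rule is determined by the set and by at most $2s$ pads.
Hence $\MI(F;H(F))=\scO(s\log n)$.
By Theorem~\ref{thm:gap}(ii), the learner has expected error $\frac12-o(1)$ when $\varphi$ is unsatisfiable.
Estimating its error again decides satisfiability.
\end{proof}

\section{Conclusions}
\label{sec:conc}

A few perfect sources give a short predictor and a fast rate, but only to a learner that can afford to search for them.
We have shown that an efficient learner must, in the worst case, retain almost as many bits as there are sources in the pool, whatever form its predictor takes.
This determines, up to a factor $n^\eps$, the output length, the PAC-Bayes complexity and the pure-privacy sample complexity of efficient transfer in this setting.

Our argument leaves two questions unanswered.
It does not cover approximate differential privacy, which does not bound the information cost.
It also uses weights as large as $n^{15}$, whereas greedy selection only shows that an $\ell_1$ norm of about $\sqrt n$ is necessary.
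Closing this gap would give the exact tradeoff between the norm of a source combination and the size of the predictors that can be found efficiently.

\begin{thebibliography}{99}
\small

\bibitem[Aiello and H{\aa}stad(1991)]{AH91}
W.~Aiello and J.~H{\aa}stad. Statistical zero-knowledge languages can be recognized in two rounds. \emph{J. Comput. Syst. Sci.}, 1991.

\bibitem[Amaldi and Kann(1998)]{AK98}
E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theor. Comput. Sci.}, 1998.

\bibitem[Applebaum et~al.(2008)]{ABX08}
B.~Applebaum, B.~Barak, and D.~Xiao. On basing lower-bounds for learning on worst-case assumptions. In \emph{FOCS}, 2008.

\bibitem[Arora et~al.(1997)]{ABSS97}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.}, 1997.

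\bibitem[Ben-Sasson and Sudan(2008)]{BS08}
E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 2008.

\bibitem[Berinde et~al.(2008)]{BGIKS08}
R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and M.~Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In \emph{Allerton}, 2008.

\bibitem[Bhattiprolu et~al.(2025)]{BGLR25}
V.~Bhattiprolu, V.~Guruswami, E.~Lee, and X.~Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636, 2025.

\bibitem[Blanc et~al.(2025)]{BKST25}
G.~Blanc, C.~Koch, C.~Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. In \emph{FOCS}, 2025.

\bibitem[Blumer et~al.(1987)]{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Occam's razor. \emph{Inf. Process. Lett.}, 1987.

\bibitem[Boppana et~al.(1987)]{BHZ87}
R.~Boppana, J.~H{\aa}stad, and S.~Zachos. Does co-NP have short interactive proofs? \emph{Inf. Process. Lett.}, 1987.

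\bibitem[Brown et~al.(2021)]{BBFST21}
G.~Brown, M.~Bun, V.~Feldman, A.~Smith, and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? In \emph{STOC}, 2021.

\bibitem[Buhai et~al.(2024)]{BDT24}
R.-D. Buhai, J.~Ding, and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. In \emph{COLT}, 2024.

\bibitem[Damg{\aa}rd et~al.(2013)]{DFNS13}
I.~Damg{\aa}rd, J.~Funder, J.~B. Nielsen, and L.~Salvail. Superposition attacks on cryptographic protocols. In \emph{ICITS}, 2013.

\bibitem[Dinur et~al.(2003)]{DKRS03}
I.~Dinur, G.~Kindler, R.~Raz, and S.~Safra. Approximating CVP to within almost-polynomial factors is NP-hard. \emph{Combinatorica}, 2003.

\bibitem[Foster et~al.(2015)]{FKT15}
D.~Foster, H.~Karloff, and J.~Thaler. Variable selection is hard. In \emph{COLT}, 2015.

\bibitem[Gao(2026)]{Gao26}
S.~Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

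\bibitem[Goldreich and Vadhan(1999)]{GV99}
O.~Goldreich and S.~Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. In \emph{CCC}, 1999.

\bibitem[Guruswami et~al.(2009)]{GUV09}
V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 2009.

\bibitem[Hair and Sahai(2026)]{HS26}
I.~M. Hair and A.~Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.

\bibitem[Hirahara(2022)]{Hir22}
S.~Hirahara. NP-hardness of learning programs and partial MCSP. In \emph{FOCS}, 2022.

\bibitem[Kalev and Ta-Shma(2022)]{KT22}
I.~Kalev and A.~Ta-Shma. Unbalanced expanders from multiplicity codes. In \emph{RANDOM}, 2022.

\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11}
S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.

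\bibitem[Kelner et~al.(2024)]{KKMR24}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In \emph{COLT}, 2024.

\bibitem[Kuzborskij and Orabona(2013)]{KO13}
I.~Kuzborskij and F.~Orabona. Stability and hypothesis transfer learning. In \emph{ICML}, 2013.

\bibitem[Kuzborskij and Orabona(2017)]{KO17}
I.~Kuzborskij and F.~Orabona. Fast rates by transferring from auxiliary hypotheses. \emph{Machine Learning}, 2017. arXiv:1412.1619.

\bibitem[Kuzborskij et~al.(2015)]{KOC15}
I.~Kuzborskij, F.~Orabona, and B.~Caputo. Transfer learning through greedy subset selection. In \emph{ICIAP}, 2015.

\bibitem[Li and Bilmes(2007)]{LB07}
X.~Li and J.~Bilmes. A Bayesian divergence prior for classifier adaptation. In \emph{AISTATS}, 2007.

\bibitem[McAllester(1999)]{McA99}
D.~McAllester. PAC-Bayesian model averaging. In \emph{COLT}, 1999.

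\bibitem[Natarajan(1995)]{Nat95}
B.~K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 1995.

\bibitem[Polishchuk and Spielman(1994)]{PS94}
A.~Polishchuk and D.~Spielman. Nearly-linear size holographic proofs. In \emph{STOC}, 1994.

\bibitem[Regev(2009)]{Reg09}
O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 2009.

\bibitem[Rigollet and Tsybakov(2011)]{RT11}
P.~Rigollet and A.~Tsybakov. Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.}, 2011.

\bibitem[Shalev-Shwartz et~al.(2010)]{SSZ10}
S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 2010.

\bibitem[Song(2026)]{Song26}
Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. Preprint, 2026.

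\bibitem[Steinke and Zakynthinou(2020)]{SZ20}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

\bibitem[Uhlmann(1976)]{Uhl76}
A.~Uhlmann. The ``transition probability'' in the state space of a $*$-algebra. \emph{Rep. Math. Phys.}, 1976.

\bibitem[Zhang et~al.(2014)]{ZWJ14}
Y.~Zhang, M.~Wainwright, and M.~Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \emph{COLT}, 2014.

\end{thebibliography}

\appendix
\section{Additional Proofs}

Here we state the gap for an explicit training set.
Programs run on a fixed universal machine with no time limit.

\begin{theorem}
\label{thm:sample}
Fix $\eps\in(0,1/4)$.
Given $n$ labeled examples in $\{0,1\}^n\times\{0,1\}$, it is NP-hard under randomized reductions to distinguish the following cases.
\begin{enumerate}
\item[(i)] Some $\bbeta\in\Z^n$ with $\|\bbeta\|_0\le n^\eps$ and $\|\bbeta\|_\infty\le n^{15}$ satisfies $y=\langle\bbeta,\bx\rangle$ on all examples.
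In particular, a program of length $\scO(n^\eps\log n)$ fits them.
\item[(ii)] Every program of length at most $n^{1-4\eps}$ fails to output the label on at least a fraction $\frac12-n^{-\eps}$ of the examples.
\end{enumerate}
\end{theorem}
\begin{proof}
Build the tasks of Theorem~\ref{thm:gap}, draw $F$, and draw $n$ examples from $\sD_F$.
If $\varphi$ is satisfiable, then (i) holds.

Suppose it is not, and let $s=n^{1-4\eps}$.
Regard a program as predicting $0$ whenever it does not output a bit; this can only lower its number of failures.
Together with the constant $0$, the programs of length at most $s$ give at most $2^{s+1}$ predictors.
Let $H(f)$ be the best of them under $\sD_f$.
Then $\MI(F;H(F))\le(s+1)\log2$, and $\frac12-\err_{\sD_F}(H(F))$ is nonnegative.
By Theorem~\ref{thm:gap}(ii), its expectation is $\scO(n^{-3\eps/2})$.
By Markov's inequality, with probability $1-o(1)$ all these predictors have error at least $\frac12-\frac12n^{-\eps}$.
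By Hoeffding's inequality, the probability that any of them has training error more than $\frac12n^{-\eps}$ below its true error is at most $2^{s+1}\exp(-n^{1-2\eps}/2)=o(1)$.
So (ii) holds with probability $1-o(1)$.
\end{proof}

\end{document}
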